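# How Simply Can We Prove That Low-Rank Pairwise Ranking Works?

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking of $n$ items must often be learned from a small set of pairs fixed in advance. Rajkumar and Agarwal (2016) showed that their low-rank pairwise ranking (LRPR) algorithm needs only $O(n\log n)$ random pairs when the link-transformed preference matrix is incoherent, well conditioned and of bounded rank. Their proof rests on the recovery theorem for the OptSpace matrix completion algorithm, whose analysis spans two papers. Here we give a short proof of the same guarantee, for the same algorithm, that imports only three textbook concentration inequalities. The analysis of OptSpace reduces to two observations. First, a six-term identity shows that sampling nearly preserves the distance from the target to every incoherent matrix of the same rank. Second, a stationary point near the target fits the data at least as well as the projections of the target onto that point's row and column spaces.

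**Keywords:** Ranking; pairwise comparisons; matrix completion; OptSpace.

## 1. Introduction

Suppose that item $i$ beats item $j$ with an unknown probability $P_{ij}$, and that the pairs to be compared must be selected before any outcome is seen. Negahban et al. (2012) and Wauthier et al. (2013) showed that $O(n\log n)$ random pairs give a good ranking under the Bradley-Terry-Luce and noisy permutation models, respectively. Rajkumar and Agarwal (2016, Theorem 13) obtained such a guarantee for transitive preferences that have low rank under a link function. Here we ask how much machinery their theorem needs.

The only proof we know of reduces it to the noisy recovery theorem for OptSpace (Keshavan et al., 2010b, Theorem 1.2), which builds on Keshavan et al. (2010a). Almost all of the difficulty lies in that theorem, whose proof estimates a nonconvex cost and its gradient throughout a neighborhood in a product of Grassmann manifolds. The reduction also leaves two points unaddressed. The recovery theorem assumes a uniformly random set of entries, whereas LRPR observes a symmetric set containing the diagonal. Also, the noise bound quoted there as Theorem 21 holds only after trimming.

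Later work has clarified the geometry of matrix completion. Ge et al. (2016) and Chen and Li (2019) analyzed local minima of factorized costs for positive semidefinite matrices. Closest to our approach, Sun and Luo (2016) and Zilber and Nadler (2022) proved restricted isometry bounds for incoherent matrices *near* the target. Recently, Cai et al. (2026) and Hariri (2026) obtained near-optimal and optimal sampling rates for other nonconvex algorithms, given exact entries. These results concern different algorithms or costs, and do not give the ranking theorem.

In this paper we prove the theorem without invoking any result on matrix completion or ranking (see Table 1).

**Table 1:** Ingredients of the two proofs.

| Task | Rajkumar and Agarwal, via Keshavan et al. | This work |
|---|---|---|
| Norm of the sampling error | Discretization, light and heavy couples | One moment comparison (Lemma 3) |
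| Relating cost to error | Local quadratic bounds in Grassmann distance | One algebraic identity (Lemma 4) |
| Excluding bad stationary points | Gradient lower bound via geodesics to the target | Comparison with two projections (Lemma 6) |
| Symmetric sampling | Not treated | Included |

### 1.1. Summary of Contributions

- We give a short proof of a restricted isometry bound that involves neither closeness to the target nor the condition number.
- We bound the error at a stationary point by the size of the noise, with no estimate of the gradient's norm.
- We deduce the ranking theorem under its original sample sizes. The resulting error bound is smaller than required by a factor $r\kappa^4$, where $r$ is the rank and $\kappa$ the condition number.

### 1.2. Organization

Section 2 fixes notation and recalls OptSpace, and Section 3 recalls LRPR. Section 4 states the theorem and the four lemmas behind it. The proofs are in the Appendix.

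## 2. Preliminaries and Background

We write $\|B\|_2$, $\|B\|_F$ and $\|B\|_\infty$ for the operator, Frobenius and largest-entry norms, and $\circ$ for the entrywise product. The rows of a matrix $X$ are $x_1,\dots,x_n$. A *frame* is an $n\times r$ matrix $X$ with orthonormal columns. For a frame we put $\Pi_X=XX^\top$ and $\Pi_X^\perp=I-\Pi_X$.

### 2.1. Problem Setup

A *preference matrix* is a matrix $P\in[0,1]^{n\times n}$ with $P_{ij}+P_{ji}=1$. It is *stochastically transitive* if $P_{ij}>\frac12$ and $P_{jk}>\frac12$ imply $P_{ik}>\frac12$. For a permutation $\sigma$, let $\mathrm{dis}(\sigma,P)$ be the number of $(i,j)$ with $P_{ij}>\frac12$ and $\sigma(i)>\sigma(j)$, divided by $\binom n2$. A ranking routine *PR* is *$\gamma$-approximate* if $\mathrm{dis}(PR(Q),Q)\le\gamma\min_\sigma\mathrm{dis}(\sigma,Q)$ for every preference matrix $Q$.

A set $E$ of $m$ unordered pairs is drawn uniformly at random, and each is compared $K$ times, independently, according to $P$. For these pairs let $\widehat P_{ij}$ be the fraction of comparisons won by $i$, and put $\widehat P_{ii}=\frac12$. The set $\Omega$ of observed positions consists of the diagonal and both orientations of each pair in $E$.

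### 2.2. Low-Rank Preferences

Fix a *link*, that is, a strictly increasing function $\psi$ on $[0,1]$, possibly infinite at the endpoints. Put

$$M=\psi(P),\qquad P_{\min}=\min_{i\ne j}P_{ij},\qquad \Delta=\min_{i\neq j}|M_{ij}-\psi(\tfrac12)|.$$

When $M$ has rank $r$, write its singular value decomposition as $M=nU\Sigma V^\top$, with frames $U,V$. Let $\Sigma_{\min}$ and $\Sigma_{\max}$ be the extreme diagonal entries of $\Sigma$, and put $\kappa=\Sigma_{\max}/\Sigma_{\min}$ and $s=n\Sigma_{\min}$. The nonzero singular values of $M$ then lie in $[s,\kappa s]$.

**Definition 1 (Incoherence)** *The matrix $M$ is $(\mu_0,\mu_1)$-incoherent if all rows of $U$ and $V$ have squared norm at most $\nu:=\mu_0r/n$, and $\|M\|_\infty\le\mu_1\sqrt r\,\Sigma_{\max}$.*

Necessarily $\mu_0\ge1$. The indexing of Rajkumar and Agarwal allows the last condition to be read with $\Sigma_{\min}$. That assumption is stronger, so it is covered too.

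### 2.3. Low-Rank Matrix Completion

Let $N$ hold the observed values on $\Omega$ and zeros elsewhere. For frames $X,Y$, define

$$F(X,Y)=\min_{S\in\mathbb R^{r\times r}}\frac12\sum_{(i,j)\in\Omega}(XSY^\top-N)_{ij}^2,\qquad
G(X,Y)=\sum_{i=1}^n \Big[g\Big(\frac{\|x_i\|^2}{3\nu}\Big)+g\Big(\frac{\|y_i\|^2}{3\nu}\Big)\Big],$$

where $g(z)=0$ for $z\le1$ and $g(z)=e^{(z-1)^2}-1$ otherwise. We call $XSY^\top$, for a minimizing $S$, the *fit* of $(X,Y)$. The cost $\widetilde F=F+\rho G$ depends only on the column spaces of $X$ and $Y$. The tangent directions at $X$ are the matrices $H$ with $X^\top H=0$.

OptSpace (Keshavan et al., 2010a,b) proceeds as follows.

1. **Trim and project.** In a copy of $N$, zero out the rows and columns with more than $2|\Omega|/n$ observations. Let $X_0,Y_0$ hold the top $r$ left and right singular vectors of the result.
2. **Rescale.** Shrink each row of $X_0,Y_0$ longer than $\sqrt\nu$ to that length, obtaining $X',Y'$. Orthonormalize these to frames $X_1,Y_1$. This step may be skipped if $G(X_0,Y_0)=0$.
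3. **Descend.** From $(X_1,Y_1)$, run gradient descent on $\widetilde F$ with exact line search along geodesics. Return the fit $\overline M$ of a limit point.

Step 2 is absent from the short pseudocode of Keshavan et al., but their analysis uses it to obtain an incoherent starting point. They take $\rho=\Theta(|\Omega|)$, leaving the scale of $M$ implicit. We make that scale explicit and allow any $\rho\ge|\Omega|\Sigma_{\min}^2$. Remark 1 covers all smaller positive weights.

### 2.4. Concentration Inequalities

We use the following standard facts (Vershynin, 2018, Theorems 2.2.6 and 5.4.1 and Corollary 4.4.8).

- **Hoeffding.** An average of $K$ independent $[0,1]$-valued variables deviates from its mean by more than $t$ with probability at most $2e^{-2Kt^2}$.
- **Matrix Bernstein.** If $Z_j$ are independent, centered, symmetric $r\times r$ matrices with $\|Z_j\|_2\le b$ and $\|\sum_j\mathbb EZ_j^2\|_2\le v$, then $\Pr(\|\sum_jZ_j\|_2\ge t)\le2r\exp(-t^2/(2v+2bt/3))$.
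- **Sign matrices.** If $R$ is a symmetric $\ell\times\ell$ matrix with independent uniform signs on and above the diagonal, then $\Pr(\|R\|_2>c_0(\sqrt\ell+t))\le4e^{-t^2}$. For $\ell=5k$, integration gives $\mathbb E\|R\|_2^{2k}\le(c_1k)^k$.

Here and below, $c_0,c_1,\dots$ are absolute constants.

## 3. Low-Rank Pairwise Ranking Algorithm

**Algorithm 1** LRPR (Rajkumar and Agarwal, 2016)

- Set $N_{ij}=\psi(\widehat P_{ij})$ on $\Omega$, and run OptSpace to obtain $\overline M$.
- Whenever $\overline M_{ij}>\overline M_{ji}$, set
$$Q_{ij}=1-Q_{ji}=\tfrac12+\min\big(|\psi^{-1}(\overline M_{ij})-\tfrac12|,\ |\psi^{-1}(\overline M_{ji})-\tfrac12|\big).$$
Set all remaining entries of $Q$ to $\frac12$.
- Output $\widehat\sigma=PR(Q)$.

Outside the range of $\psi$, we read $\psi^{-1}$ as its nondecreasing extension $\mathbb R\to[0,1]$.

## 4. Analysis

### 4.1. Guarantee for the LRPR Algorithm

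The following is Theorem 13 of Rajkumar and Agarwal (2016), with an explicit error bound added. As in their statement, the condition on $K$ presupposes $\Delta>0$ and $P_{\min}>0$.

**Theorem 2 (Performance of LRPR)** *There are absolute constants $C,C'$ with the following property. Let $P$ be stochastically transitive, let $M=\psi(P)$ be $(\mu_0,\mu_1)$-incoherent of rank $r$, and let $\psi$ be $L$-Lipschitz on $[\frac{P_{\min}}2,1-\frac{P_{\min}}2]$. Let PR be $\gamma$-approximate and let $0<\epsilon<\frac12$. If*

$$m\ge C\kappa^2n\max\big(\mu_0r\log n,\ \mu_0^2r^2\kappa^4,\ \mu_1^2r^2\kappa^4\big)$$

*and*

$$K\ge\log n\,\max\Big(\frac{4C'L^2\kappa^4r(1+\gamma)}{\Delta^2\epsilon},\ \frac{C'L^2\kappa^4r}{\Sigma_{\min}^2},\ \frac{11}{P_{\min}^2}\Big),$$

*then with probability at least $1-2/n^3$,*

$$\mathrm{dis}(\widehat\sigma,P)\le\frac{352(1+\gamma)L^2\log n}{K\Delta^2}\le\epsilon .$$

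### 4.2. Steps of the Proof

Assume the hypotheses of Theorem 2 from now on, and fix $\delta=10^{-4}$. Define

$$p=\frac{m}{\binom n2},\qquad W_{ij}=\frac{\mathbf 1((i,j)\in\Omega)}{p}-1,\qquad \eta=L\sqrt{\frac{11\log n}{4K}},$$

$$\langle B,B'\rangle_\Omega=\frac1p\sum_{(i,j)\in\Omega}B_{ij}B'_{ij},\qquad\|B\|_\Omega^2=\langle B,B\rangle_\Omega .$$

Note that $W$ is symmetric and that $pn^2=2m+pn\le|\Omega|$. The first lemma contains all of the probability in the proof.

**Lemma 3 (Sampling)** *If $C,C'$ are large enough in terms of $\delta$, then with probability at least $1-2/n^3$:*

*(a) $\|W\|_2\le\delta/\nu$;*

*(b) $\|\sum_jW_{ij}u_ju_j^\top\|_2\le\delta$ and $\|\sum_jW_{ij}v_jv_j^\top\|_2\le\delta$ for all $i$;*

*(c) $\|N-M\|_\Omega\le\eta\sqrt{n(n-1)}\le\delta s/\kappa$;*

*(d) nothing is trimmed, and $\|N/p-M\|_2\le\delta s/(\kappa^2\sqrt r)$.*

The remaining lemmas are deterministic consequences of (a)–(d). Call a frame *flat* if its rows have squared norm at most $6\nu$. In particular, $U$ and $V$ are flat.

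**Lemma 4 (Global isometry)** *For all flat $X,Y$ and all $S\in\mathbb R^{r\times r}$, the matrix $D=XSY^\top-M$ satisfies*

$$0.99\,\|D\|_F\le\|D\|_\Omega\le1.01\,\|D\|_F .$$

Since this bound does not assume that $D$ is small, the value of the cost alone keeps the iterates near the target.

**Lemma 5 (Descent)** *Every pair of frames with $\widetilde F(X,Y)\le\widetilde F(X_1,Y_1)$ is flat, and its fit is within Frobenius distance $19\delta s/\kappa$ of $M$. Every limit point of the descent is such a pair and is stationary for $\widetilde F$.*

The last lemma brings the error down to the noise level. The idea is that a stationary fit matches the data at least as well as $M\Pi_Y$ and $\Pi_XM$ do. Yet one of these two matrices is closer to $M$ than the fit is, by a constant factor. By Lemma 4, only noise can account for this.

**Lemma 6 (Stationary points)** *If $(X,Y)$ is flat and stationary for $\widetilde F$, and its fit satisfies $\|\overline M-M\|_F\le s/5$, then*

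$$\|\overline M-M\|_F\le8\,\|N-M\|_\Omega .$$

Theorem 2 then follows by counting the entries with error at least $\Delta$.

**Remark 1** *The proofs work for any $0<\delta\le10^{-4}$, which accommodates other settings of OptSpace. If $\rho=\rho_0|\Omega|\Sigma_{\min}^2$ with $0<\rho_0<1$, take $\delta=10^{-4}\sqrt{\rho_0}$; the constants $C,C'$ then depend on $\rho_0$. One may also confine the line search to a ball of radius $c/\kappa$ around the starting point, which is the scale on which Keshavan et al. work. Indeed, Lemma 5 gives $\|\Pi_X^\perp U\|_F,\|\Pi_Y^\perp V\|_F\le19\delta/\kappa$ on the whole sublevel set, so for $\delta$ small in terms of $c$ this set lies in the interior of the ball.*

**Remark 2** *Several ideas come from earlier work, although we prove what we use.*

- *The moment comparison in Appendix A is a special case of the argument of Bandeira and van Handel (2016).*
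- *Inequality (4) is a form of the deterministic inequality of Chen and Li (2019); see also Bhojanapalli and Jain (2014).*
- *The treatment of the starting point follows Keshavan et al. (2010a,b), as does the use of a test direction along which the penalty cannot decrease.*
- *The quadratic bound on $\Pi_X^\perp D\Pi_Y^\perp$ is standard in Riemannian matrix completion (e.g. Wei et al., 2016).*
- *The Hoeffding step and the final counting argument follow Rajkumar and Agarwal (2016).*

*The simplification comes from identity (5) and comparison (6).*

## 5. Conclusion

The LRPR guarantee follows from standard concentration, one identity and one first-order comparison. Neither of the last two involves the condition number, which enters the proof only through the spectral starting point. Like the original theorem, our result concerns the limit of the descent and gives no bound on the number of iterations.

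## Appendix A. Proof of Lemma 3

**Proof** Put $d=np\ge2m/n$. Suppose first that each pair enters $E$ independently with probability $p$.

*Operator norms.* Let $T$ be an $n\times n$ matrix with entries $(a_{ij}-p)b_{ij}$, where the $a_{ij}$ are independent Bernoulli$(p)$ variables and the $b_{ij}\in[-1,1]$ are fixed. Let $T'$ be an independent copy, let $H$ be the symmetric $2n\times2n$ matrix with zero diagonal blocks and upper right block $T-T'$, and let $k=\lceil d\rceil$. The entries of $H$ are symmetrically distributed, bounded by 1, and nonzero with probability at most $2p$.

Expand $\mathbb E\operatorname{tr}H^{2k}$ over closed walks of length $2k$. Only walks that use every edge an even number of times contribute. Such a walk on $v$ vertices has between $v-1$ and $k$ distinct edges, so $v\le k+1$ and the walk contributes at most $(2p)^{v-1}$. Let $w_v$ count these walks up to relabeling of the vertices. By Jensen's inequality,

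$$\mathbb E\|T\|_2^{2k}\le\mathbb E\operatorname{tr}H^{2k}\le2n\sum_vw_v(4d)^{v-1}.$$

For a symmetric $5k\times5k$ sign matrix $R$, each such walk contributes exactly 1. Hence

$$\mathbb E\|R\|_2^{2k}\ge\frac{\mathbb E\operatorname{tr}R^{2k}}{5k}=\sum_vw_v(5k-1)\cdots(5k-v+1)\ge\sum_vw_v(4d)^{v-1}.$$

Thus $\mathbb E\|T\|_2^{2k}\le2n(c_1k)^k$. By Markov's inequality, $\|T\|_2\le c_2\sqrt d$ except with probability $2ne^{-d}$.

For a fixed $B\neq0$, apply this to the strict upper and lower triangles of $p\,W\circ B/\|B\|_\infty$. The diagonal part has norm at most 1. So, except with probability $8ne^{-d}$,

$$\|W\circ B\|_2\le c_3\,n\|B\|_\infty/\sqrt d\qquad\text{for $B=M$ and for the all-ones matrix $B$.}\tag{1}$$

*Row sums.* Let $t_1,\dots,t_n$ be the rows of $U$, of $V$, or of the vector $(1,\dots,1)^\top/\sqrt n$. Then $\|t_j\|^2\le\nu$ and $\sum_jt_jt_j^\top=I$. For fixed $i$, the matrices $W_{ij}t_jt_j^\top$ with $j\ne i$ satisfy the hypotheses of matrix Bernstein with $b=v=\nu/p=\mu_0r/d$. The term $j=i$ has norm at most $\mu_0r/d\le\delta/2$. So, except with probability $6n^2\exp(-\delta^2d/(9\mu_0r))$,

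$$\Big\|\sum_jW_{ij}t_jt_j^\top\Big\|_2\le\delta\qquad\text{for all $i$ and all three choices.}\tag{2}$$

*Fixed sample size.* Since $d\ge C\mu_0r\log n$, the two failure probabilities total at most $n^{-5}$ for large $C$. The binomial variable $|E|$ has mode $m$, so $\Pr(|E|=m)\ge n^{-2}$. Conditioning on this event shows that (1) and (2) hold with probability at least $1-n^{-3}$ in the actual model.

Part (a) follows from (1) and $d\ge C\mu_0^2r^2$, and part (b) is contained in (2). The third choice in (2) shows that each row and column has at most $2d\le2|\Omega|/n$ observations, so nothing is trimmed.

*Noise.* By Hoeffding's inequality, $|\widehat P_{ij}-P_{ij}|\le\eta/L$ throughout $\Omega$, except with probability $2mn^{-11/2}\le n^{-3}$. The third condition on $K$ gives $\eta/L\le P_{\min}/2$, so the Lipschitz bound applies and $|N_{ij}-M_{ij}|\le\eta$ on $\Omega$. The diagonal is exact, so

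$$\|N-M\|_\Omega^2\le2m\eta^2/p=n(n-1)\eta^2.$$

The second condition on $K$ gives $n\eta\le2s/(\kappa^2\sqrt{C'r})$, which completes (c).

Finally, $N/p-M=W\circ M+Z/p$, where $Z$ equals $N-M$ on $\Omega$ and zero elsewhere. The absolute row and column sums of $Z$ are at most $2d\eta$, so $\|Z\|_2\le2d\eta$. Using (1) and $d\ge C\mu_1^2r^2\kappa^6$,

$$\|N/p-M\|_2\le\frac{c_3\mu_1\sqrt r\,\kappa s}{\sqrt d}+2n\eta\le\Big(\frac{c_3}{\sqrt C}+\frac4{\sqrt{C'}}\Big)\frac{s}{\kappa^2\sqrt r}.$$

This gives (d). ■

## Appendix B. Proof of Lemma 4

**Proof** Consider the symmetric bilinear form $q(A,B)=\sum_{i,j}W_{ij}A_{ij}B_{ij}$, for which $q(D,D)=\|D\|_\Omega^2-\|D\|_F^2$.

If the columns of $A$ lie in the span of $U$, then $A_{ij}=\langle u_i,a_j\rangle$ for vectors $a_j$ with $\sum_j\|a_j\|^2=\|A\|_F^2$. By (b),

$$|q(A,A)|=\Big|\sum_ja_j^\top\Big(\sum_iW_{ij}u_iu_i^\top\Big)a_j\Big|\le\delta\|A\|_F^2.\tag{3}$$

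The same bound holds if the rows of $A$ lie in the span of $V$.

Next, let the columns of $A$ lie in the span of a flat frame $T$, and the rows of $B$ in the span of a flat frame $T'$. Write $A_{ij}=\langle t_i,a_j\rangle$ and $B_{ij}=\langle b_i,t'_j\rangle$. Then $A_{ij}B_{ij}=\langle t_i\otimes b_i,\,a_j\otimes t'_j\rangle$, so by Cauchy–Schwarz and (a),

$$|q(A,B)|\le\|W\|_2\Big(\sum_i\|t_i\|^2\|b_i\|^2\Big)^{1/2}\Big(\sum_j\|a_j\|^2\|t'_j\|^2\Big)^{1/2}\le6\delta\|A\|_F\|B\|_F.\tag{4}$$

Now take $A=\Pi_UD$ and $B=D\Pi_V$. By bilinearity and symmetry,

$$q(D,D)=q(A,A)+q(B,B)-q(A,B)+q(A,D-A)+q(D-B,B)+q(D-B,D-A).\tag{5}$$

The rows of $D-A=\Pi_U^\perp XSY^\top$ lie in the span of $Y$, and the columns of $D-B=XSY^\top\Pi_V^\perp$ lie in the span of $X$. Hence (3) applies to the first two terms and (4) to the other four. Every argument has Frobenius norm at most $\|D\|_F$. Therefore $|q(D,D)|\le26\delta\|D\|_F^2$, which proves the claim. ■

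## Appendix C. Proof of Lemma 5

**Proof** *The starting cost.* Let $M_0=X_0S_0Y_0^\top$ be the rank-$r$ truncation of the singular value decomposition of $N/p$. It is at least as close to $N/p$ in operator norm as $M$ is, and $M_0-M$ has rank at most $2r$. By (d),

$$\xi:=\|M_0-M\|_F\le2\sqrt{2r}\,\|N/p-M\|_2\le3\delta s/\kappa^2 .$$

In particular, $\|S_0\|_2\le2\kappa s$.

Among matrices with all row norms at most $\sqrt\nu$, the nearest to $X_0$ in Frobenius norm is $X'$. One such matrix is $\Pi_UX_0$, so

$$\|X'-X_0\|_F\le\|\Pi_U^\perp X_0\|_F=\|\Pi_{X_0}^\perp U\|_F\le\|\Pi_{X_0}^\perp M\|_F/s\le\xi/s .$$

The equality holds because both sides have square $r-\|U^\top X_0\|_F^2$. Shrinking rows cannot increase the operator norm, so the singular values of $X'$ lie in $[\frac23,1]$. The rows of $X_1$ therefore have squared norm at most $\frac94\nu$. The same statements hold for $Y'$ and $Y_1$, so $G(X_1,Y_1)=0$. (If Step 2 is skipped, take $X'=X_1=X_0$ and $Y'=Y_1=Y_0$.)

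The matrix $M_1=X'S_0Y'^\top$ has the form $X_1SY_1^\top$, and

$$\|M_1-M\|_F\le\xi+2\|S_0\|_2\,\xi/s\le5\kappa\xi\le15\delta s/\kappa.$$

By Lemma 4 and (c),

$$\widetilde F(X_1,Y_1)\le\tfrac p2\|M_1-N\|_\Omega^2\le\tfrac p2(17\delta s/\kappa)^2 .$$

*The sublevel set.* Suppose that $\widetilde F(X,Y)\le\widetilde F(X_1,Y_1)$. Since $ps^2\le|\Omega|\Sigma_{\min}^2$, we have $G(X,Y)\le145\delta^2|\Omega|\Sigma_{\min}^2/\rho\le1<g(2)$. So $X$ and $Y$ are flat. Their fit $\overline M$ satisfies $\|\overline M-N\|_\Omega\le17\delta s/\kappa$, and (c) and Lemma 4 give $\|\overline M-M\|_F\le19\delta s/\kappa$.

*Limit points.* Applying Lemma 4 to $tS$ and letting $t\to\infty$ gives $\|XSY^\top\|_\Omega\ge0.99\|S\|_F$ for flat $X,Y$. So the least squares problem defining $F$ has a unique, smoothly varying solution near every flat pair, and $\widetilde F$ is continuously differentiable there. The sublevel set is thus a closed subset of the compact set of flat pairs. It contains all iterates, and hence all limit points.

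Near a nonstationary point, a short gradient step of fixed length lowers $\widetilde F$ by at least a fixed amount. The costs of the iterates are nonincreasing and nonnegative, so they visit such a neighborhood only finitely often. Every limit point is therefore stationary. ■

## Appendix D. Proof of Lemma 6

**Proof** Write $\overline M=XSY^\top$ and $D=\overline M-M$. By Weyl's inequality, the singular values of $S$ are at least $4s/5$. Put

$$R=DYS^{-1},\qquad T=X-R=MYS^{-1},\qquad H=\Pi_X^\perp R=X(I-X^\top R)-T .$$

Then $\|R\|_2\le\frac14$, and $H$ is a tangent direction at $X$. Since $T=UU^\top T$ and $\|T\|_2\le\frac54$, the rows of $T$ have norm at most $\frac54\sqrt\nu$. Hence

$$\langle x_i,h_i\rangle\ge\tfrac34\|x_i\|^2-\tfrac54\sqrt\nu\,\|x_i\|\ge0\qquad\text{whenever }\|x_i\|^2\ge3\nu .$$

Only these rows contribute to the derivative of $G$ along $H$, so that derivative is nonnegative. By stationarity, the derivative of $F$ along $H$ is nonpositive. As $S$ is optimal, the latter equals $p\langle\overline M-N,HSY^\top\rangle_\Omega$.

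Optimality of $S$ also gives $\langle\overline M-N,X(X^\top RS)Y^\top\rangle_\Omega=0$. Since $HSY^\top+XX^\top RSY^\top=D\Pi_Y=\overline M-M\Pi_Y$, we obtain

$$\big\langle\overline M-N,\ (\overline M-N)-(M\Pi_Y-N)\big\rangle_\Omega\le0 .$$

By Cauchy–Schwarz,

$$\|\overline M-N\|_\Omega\le\|M\Pi_Y-N\|_\Omega.\tag{6}$$

The triangle inequality turns this into $\|D\|_\Omega\le\|M\Pi_Y-M\|_\Omega+2\|N-M\|_\Omega$. Lemma 4 applies to $D$. It also applies to $M\Pi_Y-M=D\Pi_Y^\perp$, with the flat frames $U,Y$. Repeating the argument with rows and columns exchanged, we get

$$0.99\|D\|_F\le1.01\min\big(\|D\Pi_Y^\perp\|_F,\ \|\Pi_X^\perp D\|_F\big)+2\|N-M\|_\Omega.\tag{7}$$

Let $M^+$ be the pseudoinverse of $M$, so that $M=MM^+M$ and $\|M^+\|_2=1/s$. Then

$$\Pi_X^\perp D\Pi_Y^\perp=-(\Pi_X^\perp M)M^+(M\Pi_Y^\perp)=-(\Pi_X^\perp D)M^+(D\Pi_Y^\perp),$$

which has Frobenius norm at most $\|D\|_F^2/s\le\|D\|_F/5$. Splitting $D$ into its four orthogonal blocks,

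$$\|D\Pi_Y^\perp\|_F^2+\|\Pi_X^\perp D\|_F^2\le\|D\|_F^2+\|\Pi_X^\perp D\Pi_Y^\perp\|_F^2\le1.04\|D\|_F^2 .$$

So the minimum in (7) is at most $0.73\|D\|_F$. Since $0.99-1.01\cdot0.73>\frac14$, the claim follows. ■

## Appendix E. Proof of Theorem 2

**Proof** Work on the event of Lemma 3. By Lemmas 5 and 6 and part (c), the error $D=\overline M-M$ of OptSpace satisfies $\|D\|_F^2\le128\binom n2\eta^2$.

Call a pair $\{i,j\}$ *bad* if $\max(|D_{ij}|,|D_{ji}|)\ge\Delta$. The fraction $\beta$ of bad pairs satisfies

$$\beta\le\frac{128\eta^2}{\Delta^2}=\frac{352L^2\log n}{K\Delta^2}.$$

Take any other pair, labeled so that $P_{ij}>\frac12$. Then $\overline M_{ij}>\psi(\frac12)>\overline M_{ji}$. Since $\psi$ is strictly increasing and continuous near $\frac12$, this gives $\psi^{-1}(\overline M_{ij})>\frac12>\psi^{-1}(\overline M_{ji})$, and hence $Q_{ij}>\frac12$. Thus $|\mathrm{dis}(\sigma,P)-\mathrm{dis}(\sigma,Q)|\le\beta$ for every $\sigma$.

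By transitivity, some permutation $\sigma^*$ has $\mathrm{dis}(\sigma^*,P)=0$. Therefore

$$\mathrm{dis}(\widehat\sigma,P)\le\mathrm{dis}(\widehat\sigma,Q)+\beta\le\gamma\,\mathrm{dis}(\sigma^*,Q)+\beta\le(1+\gamma)\beta .$$

For $C'\ge88$, the first condition on $K$ gives $352(1+\gamma)L^2\log n/(K\Delta^2)\le\epsilon/(r\kappa^4)\le\epsilon$. ■

## References

A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44(4), 2016.

S. Bhojanapalli and P. Jain. Universal matrix completion. In *International Conference on Machine Learning*, 2014.

J.-F. Cai, X. Lu, and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.

J. Chen and X. Li. Model-free nonconvex matrix completion: Local minima analysis and applications in memory-efficient kernel PCA. *Journal of Machine Learning Research*, 20, 2019.

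R. Ge, J. D. Lee, and T. Ma. Matrix completion has no spurious local minimum. In *Advances in Neural Information Processing Systems*, 2016.

E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139, 2026.

R. H. Keshavan, A. Montanari, and S. Oh. Matrix completion from a few entries. *IEEE Transactions on Information Theory*, 56(6), 2010a.

R. H. Keshavan, A. Montanari, and S. Oh. Matrix completion from noisy entries. *Journal of Machine Learning Research*, 11:2057–2078, 2010b. Conference version in *Advances in Neural Information Processing Systems*, 2009.

S. Negahban, S. Oh, and D. Shah. Rank Centrality: Ranking from pair-wise comparisons. arXiv:1209.1688, 2012.

A. Rajkumar and S. Agarwal. When can we rank well from comparisons of $O(n\log n)$ non-actively chosen pairs? In *Conference on Learning Theory*, 2016.

R. Sun and Z.-Q. Luo. Guaranteed matrix completion via non-convex factorization. *IEEE Transactions on Information Theory*, 62(11), 2016.

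R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

F. L. Wauthier, M. I. Jordan, and N. Jojic. Efficient ranking from pairwise comparisons. In *International Conference on Machine Learning*, 2013.

K. Wei, J.-F. Cai, T. F. Chan, and S. Leung. Guarantees of Riemannian optimization for low rank matrix completion. arXiv:1603.06610, 2016.

P. Zilber and B. Nadler. GNMR: A provable one-line algorithm for low rank matrix recovery. *SIAM Journal on Mathematics of Data Science*, 4(2), 2022.
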